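# OVERLINEARIZATION AND THE SPECTRUM OF NONLINEAR CONFOUNDING FOR LOG-CONCAVE REGRESSORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multiple linear regression can hide part of the nonlinearity of a single-index link. Li (1997) bounded the hidden fraction by the largest eigenvalue of a matrix that measures nonlinearity among the regressors. We refine this bound by controlling the whole spectrum. For any log-concave regressor distribution and any index direction, the $j$th eigenvalue is at most $Cj^{-5}\log^2(ej)$, with $C$ independent of the number of regressors. Hence $k$ auxiliary regressors, which depend on the design and the index but not on the link, reduce population overlinearization to $O(k^{-5}\log^2k)$. This rate is best possible, including the logarithm. For a fixed number $d\ge3$ of indices the best possible rate is $k^{-(d+1)/(d-1)}$. For two indices it is $k^{-3}$ up to logarithmic factors. For single-index links whose slopes lie between two positive constants, we also give a sharp bound, without log-concavity, in terms of nonlinearity along the least squares direction.

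## 1. Introduction.

Suppose that a response $y$ depends on a $p$-dimensional regressor $\mathbf x$ through

$$E(y|\mathbf x)=g(u),\qquad u=B'\mathbf x. \tag{1.1}$$

Here $B$ is a $p\times d$ matrix of rank $d<p$, written $\beta$ when $d=1$. Throughout, $\mathbf x$ has a nondegenerate covariance matrix, $Eg(u)^2<\infty$, and all regressions are population least squares fits with an intercept.

Let $h$ be the residual from regressing $g(u)$ linearly on $u$, and let $H$ be the residual from regressing it on all of $\mathbf x$. The *overlinearization*

$$OL=\frac{\operatorname{var}h-\operatorname{var}H}{\operatorname{var}h}$$

is the share of the nonlinearity in $g$ that the larger fit mistakes for linear effects. For $d=1$, Theorem 4.1 of Li (1997) gives

$$OL\le\kappa_\beta. \tag{1.2}$$

The quantity $\kappa_\beta$ is the first of the eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ of the standardized covariance matrix of the nonlinear part of $E(\mathbf x|u)$.

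Bound (1.2) is attained by a worst link. It does not say how many different links can be seriously overlinearized, or how far the model must be enlarged to protect against all of them. Those questions depend on the later eigenvalues, which are the subject of this article.

**1.1. A bivariate example.** Our assumption will be that $\mathbf x$ has a log-concave density. This covers normal laws, uniform laws on convex regions, independent exponential or logistic variables, and their linear images and restrictions to convex sets. The assumption leaves room for substantial confounding.

EXAMPLE 1.1. Let $e_1,e_2$ be independent standard exponential variables, and put $x_1=e_1-e_2$ and $x_2=e_1+e_2$. Then $x_2-|x_1|$ is standard exponential and independent of $x_1$. With $u=x_1$ and $g(u)=|u|$, we find $OL=\kappa_\beta=1/2$. If $|x_1|$ is included in both fits as an auxiliary regressor, however, $x_2$ can absorb nothing further, whatever the link.

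**1.2. Many regressors.** With $p$ regressors, as many as $p-1$ auxiliary terms may be needed.

EXAMPLE 1.2. Let $u=x_1$ be uniform on $[0,1]$. For $1\le j<p$, let $x_{j+1}=\sqrt2\cos(2\pi jx_1)+\delta e_j$, with independent standard normal errors $e_j$. All $p-1$ eigenvalues equal $1/(1+\delta^2)$.

Our main result is that log-concavity rules out this behavior. For $d=1$, every log-concave design and every direction $\beta$ satisfy

$$\lambda_j\le Cj^{-5}\log^2(ej),\qquad j\ge1, \tag{1.3}$$

with an absolute constant $C$. Accordingly, (1.2) sharpens to

$$OL\le\sum_{j\ge1}\min\{\kappa_\beta,\;Cj^{-5}\log^2(ej)\}\,\rho(h,z_j)^2. \tag{1.4}$$

Here $\rho$ denotes correlation and the $z_j$ are orthonormal functions of $u$ that do not depend on $g$. The squared correlations therefore sum to at most 1. For each $j$, the order in (1.3) is attained by some log-concave design.

**1.3. Section outlines.** Section 2 relates the eigenvalues to overlinearization. Section 3 states the upper bounds for every $d$, and Section 4 gives the lower bounds. Section 5 treats a second limitation of (1.2), namely that it involves the unknown direction $\beta$. Section 6 is a summary. The longer proofs are in the Appendix.

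**1.4. Background.** When $E(\mathbf x|\beta'\mathbf x)$ is linear, the least squares slope is proportional to $\beta$ [Brillinger (1983)]. Duan and Li (1991) and Li (1997) bound the effects of a departure from this condition by the first eigenvalue. Section 7.3 of Li (1997) introduces the auxiliary regressors $z_j$ and shows that the bias disappears when all of them are used. It gives no rate for the case where only some are used.

Hall and Li (1993) and Steinberger and Leeb (2018) show that, under regularity conditions, the conditional mean is nearly linear for *most* projections in high dimensions. Our bounds concern *every* projection, including strongly confounded ones. Huang, Tian and Lin (2023) study eigenvalue decay for a different matrix, $\operatorname{cov}E(\mathbf x|y)$. For a $j$-index model with Gaussian regressors and a regularity condition, they bound its $j$th eigenvalue by $O(j^{-1}\log j)$. We know of no earlier rate of decay for the $\lambda_j$ considered here.

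The change of behavior at $d=2$ has counterparts in log-concave density estimation [Kim and Samworth (2016)] and in the entropy of convex functions [Gao and Wellner (2017)]. Our lower bounds for $d\ge2$ adapt the caps and local perturbations used in that literature. The other borrowed tools are credited where they appear.

## 2. The spectrum of nonlinearity.

All quantities below are affine invariant. We therefore take $E\mathbf x=0$, $\operatorname{cov}\mathbf x=I$ and $\mathbf x=(u,\mathbf r)$, where $\mathbf r$ has $p-d$ coordinates. Put

$$m(t)=E(\mathbf r|u=t).$$

Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $\operatorname{cov}m(u)$, with orthonormal eigenvectors $\gamma_j$, and set $\lambda_j=0$ for $j>p-d$. Then $\lambda_1$ is the measure $\kappa_B$ of Li [(1997), Lemma 2.1 and Remark 2.5]. Define

$$\xi_j=\gamma_j'\mathbf r,\qquad z_j=\lambda_j^{-1/2}\gamma_j'm(u).$$

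When $\lambda_j=0$, both $z_j$ and any correlation with it are taken to be 0. The nonzero $z_j$ are orthonormal and orthogonal to the affine functions of $u$. Moreover $E(\xi_j|u)=\lambda_j^{1/2}z_j$.

DEFINITION 2.1. Let $\mathcal Z$ be spanned by the affine functions of $u$ and $k$ further square integrable functions of $u$, called *auxiliary regressors*. Let $h_{\mathcal Z}$ be the residual of $g(u)$ on $\mathcal Z$, and let $H_{\mathcal Z}$ be its residual on $\mathcal Z$ and $\mathbf x$ together. For $h_{\mathcal Z}\ne0$, put

$$OL(\mathcal Z)=\frac{\operatorname{var}h_{\mathcal Z}-\operatorname{var}H_{\mathcal Z}}{\operatorname{var}h_{\mathcal Z}}.$$

For the choice $z_1,\dots,z_k$ we write $\mathcal Z_k$, $h_k$, $H_k$ and $OL_k$. In particular, $OL_0=OL$.

LEMMA 2.1. (a) *For every design and every link with $h_k\neq0$,*

$$OL_k=\sum_{j>k}\lambda_j\,\rho(h_k,z_j)^2\le\lambda_{k+1}. \tag{2.1}$$

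(b) *If $\lambda_{k+1}>0$, then for every choice of $k$ auxiliary regressors there is a link with $OL(\mathcal Z)\ge\lambda_{k+1}$.*

For (a), split the span of $\mathcal Z_k$ and $\mathbf x$ into three orthogonal parts: $\mathcal Z_k$, the span of $\xi_j-E(\xi_j|u)$ for $j\le k$, and the span of $\xi_j$ for $j>k$. The function $h_k$ is orthogonal to the first two. Hence

$$\operatorname{var}h_k-\operatorname{var}H_k=\sum_{j>k}(Eh_k\xi_j)^2=\sum_{j>k}\lambda_j(Eh_kz_j)^2,$$

and Bessel's inequality completes (2.1).

For (b), choose $\xi$ of variance 1 in the span of $\xi_1,\dots,\xi_{k+1}$ and orthogonal to the $k$ auxiliary regressors. Take $g(u)=E(\xi|u)$. Then $g$ is orthogonal to $\mathcal Z$, and $Eg\xi=Eg^2\ge\lambda_{k+1}$. It follows that $OL(\mathcal Z)\ge(Eg\xi)^2/Eg^2\ge\lambda_{k+1}$. □

Thus $\lambda_{k+1}$ is the best guarantee that $k$ auxiliary regressors can provide. Inequality (1.2) is the case $k=0$, $d=1$.

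## 3. Overlinearization with log-concave regressors.

For $j\ge1$, define

$$\omega_d(j)=\begin{cases}j^{-5}\log^2(ej),&d=1,\\ j^{-3}\log^5(ej),&d=2,\\ j^{-(d+1)/(d-1)},&d\ge3.\end{cases}$$

THEOREM 3.1. *For each $d$ there is a constant $C_d$ with the following property. For every $p>d$, every $\mathbf x$ with a log-concave density on $R^p$ and every $B$ of rank $d$,*

$$\lambda_j\le C_d\,\omega_d(j),\qquad j\ge1. \tag{3.1}$$

*Consequently, for every $k\ge0$ and every link with $h_k\ne0$,*

$$OL_k\le\sum_{j>k}\min\{\kappa_B,\,C_d\,\omega_d(j)\}\,\rho(h_k,z_j)^2\le\min\{\kappa_B,\,C_d\,\omega_d(k+1)\}. \tag{3.2}$$

No smoothness of the density or of the link is assumed.

The proof occupies Sections A.1–A.3 and has three steps. First, we bound the Euclidean length of a second difference of $m$ in terms of the corresponding second difference of the log density of $u$. All $p-d$ coordinates of $m$ thus draw on the curvature of one convex function, and this is why $p$ drops out. Second, we estimate the average size of second differences of a convex function, both inside its domain and near the boundary. Third, we integrate a pointwise bound for $\sum_{j\le N}z_j^2$, whose expectation is $N$.

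COROLLARY 3.1. *Let $d=1$, let $\mathbf x$ be log-concave and let $0<\varepsilon<1$. Suppose $\mathcal H$ is a linear space of links, orthogonal to the affine functions of $u$, whose nonzero members all have $OL\ge\varepsilon$. Then, for an absolute constant $C$,*

$$\dim\mathcal H\le C\varepsilon^{-1/5}\log^{2/5}(e/\varepsilon).$$

To see this, let $N$ be the number of eigenvalues that are at least $\varepsilon$. If $\dim\mathcal H>N$, some nonzero member is orthogonal to $z_1,\dots,z_N$, and (2.1) gives it $OL<\varepsilon$. So $\dim\mathcal H\le N$, and $N$ is bounded in (A.3.1).

REMARK 3.1. The theorem also controls the bias of the augmented fit. Since $\mathbf x$ has a density, every $\lambda_j<1$, and the coefficient vector $\mathbf b$ of $\mathbf r$ in the regression on $\mathcal Z_k$ and $\mathbf x$ is unique. It is the part of the standardized slope that lies outside the true index space. The proof of Lemma 2.1 gives $\mathbf b=\sum_{j>k}(Eh_k\xi_j)\gamma_j$. Hence

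$$\|\mathbf b\|^2=OL_k\operatorname{var}h_k\le C_d\,\omega_d(k+1)\operatorname{var}h.$$

REMARK 3.2. For nearly linear single-index links with normal errors, Section 6.2 of Li (1997) shows that uncertainty about the link costs the fraction $\lambda_j$ of the Fisher information along $\gamma_j$. Under log-concavity, the number of these directions that lose a fraction $\varepsilon$ or more obeys the bound in Corollary 3.1, however large $p$ is.

## 4. Least favorable designs.

THEOREM 4.1. *For each $d$ there is a constant $c_d>0$ with the following property. For every $k\ge0$ there are a dimension $p$, a log-concave $\mathbf x$ and a matrix $B$ of rank $d$ such that every choice of $k$ auxiliary regressors leaves some link with*

$$OL(\mathcal Z)\ge\lambda_{k+1}\ge\begin{cases}c_d\,\omega_d(k+1),&d\ne2,\\ c_2\,(k+1)^{-3}\log(e(k+1)),&d=2.\end{cases}$$

*For $d=1$ one may take $p=k+2$.*

The proof is in Section A.4. It shows that the order in Theorem 3.1 is exact for $d\ne2$. For $d=2$ the power is exact and some logarithmic factor is necessary, but our bounds leave a gap between $\log k$ and $\log^5k$.

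The design for one index explains where the logarithm comes from.

EXAMPLE 4.1. For $N\ge1$ and $1\le i\le N$, put

$$L=2+\log N,\qquad t_i=(i-\tfrac12)/N,\qquad b_i(t)=L-\tfrac14(t-t_i)_+.$$

Let $(u,Y_1,\dots,Y_N)$ have density proportional to $\exp(-\sum_iy_i)$ on the convex set

$$0<t<1,\qquad 0<y_i<b_i(t)\quad(1\le i\le N).$$

Given $u$, each $Y_i$ is an exponential variable truncated far out in its tail. Each truncation removes probability of order $1/N$, so together they leave the density of $u$ bounded above and below. The removed mass lies at distance about $\log N$ from the mean. The kink in $b_i$ therefore produces a kink of order $(\log N)/N$ in $E(Y_i|u)$. Unit kinks spaced $1/N$ apart contribute a factor $N^{-3}$ to the $N$th eigenvalue, which leads to the order $N^{-3}(\log N/N)^2$.

## 5. A bound at the least squares direction.

Let $d=1$ and let $\beta_{ls}$ be the least squares slope. The diagnostic in Section 3.2 of Li (1997) estimates $\kappa_{ls}=\kappa_{\beta_{ls}}$, whereas (1.2) involves $\kappa_\beta$. The next result bounds $OL$ by the quantity that the diagnostic estimates. It requires a condition on the link, but no log-concavity.

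THEOREM 5.1. *Let $d=1$, $\operatorname{var}u=1$ and $h\ne0$. Suppose that, for some $\alpha>0$ and $\Gamma>1$,*

$$\alpha\le\frac{g(s)-g(t)}{s-t}\le\Gamma\alpha\qquad\text{for all }s\ne t. \tag{5.1}$$

*Then*

$$OL\le\frac{\Gamma^2\kappa_{ls}}{1-\kappa_{ls}+\Gamma^2\kappa_{ls}}. \tag{5.2}$$

*For each $\Gamma>1$ and each value of $\kappa_{ls}$ in $(0,1)$, the right side is the supremum of $OL$ over all such designs and links.*

The proof is in Section A.5. It uses the positivity of a conditional covariance, a device familiar from identification in monotone single-index models [Balabdaoui, Groeneboom and Hendrickx (2019)].

For a nearly linear increasing link, $\Gamma$ is close to 1, and (5.2) is nearly (1.2) with $\kappa_{ls}$ in place of $\kappa_\beta$. Letting $\Gamma\to\infty$ shows that, without a condition on the link, a small value of $\kappa_{ls}$ is compatible with $OL$ close to 1.

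## 6. Conclusion.

Our findings are as follows.

1. *One index.* For log-concave regressors, the best worst-case guarantee from $k$ auxiliary regressors has exact order $k^{-5}\log^2k$, uniformly in $p$ and $\beta$.
2. *Several indices.* Under the same assumption, the exact order is $k^{-(d+1)/(d-1)}$ for fixed $d\ge3$. For $d=2$ it lies between $k^{-3}\log k$ and $k^{-3}\log^5k$.
3. *Diagnostics.* For one index and links satisfying (5.1), nonlinearity along the least squares direction bounds overlinearization sharply.

The power of the logarithm for $d=2$ remains open, and we have not computed the constants $C_d$. The auxiliary regressors depend on $B$ and on the law of $\mathbf x$. The cost of estimating them is not addressed here.

## APPENDIX

Below, $c$ and $C$ are positive constants that depend only on $d$ and may change from line to line. The volume of a set $A$ is $|A|$. Second differences are written

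$$\Delta_a\varphi(t)=\tfrac12\varphi(t+a)+\tfrac12\varphi(t-a)-\varphi(t).$$

### A.1. Second differences of the conditional mean.

We use two known facts.

- Marginals of log-concave densities are log-concave [Prékopa (1973)].
- Every log-concave density on $R^n$ with mean 0 and identity covariance is everywhere at most $\exp(b_n-a_n\|t\|)$, where $a_n,b_n>0$ depend only on $n$ [Kim and Samworth (2016); Theorem 5(a) of arXiv:1404.2298]. The bound is stated there for the upper semicontinuous version, which dominates any other log-concave version.

Fix a log-concave density for $\mathbf x$. Define the density $f$ of $u$, and $m(t)$ wherever $f(t)>0$, by integrating it. Put

$$W=b_d-\log f,\qquad K_l=\{t:W(t)<l\},\quad l=1,2,\dots.$$

The function $W$ is convex and $W(t)\ge a_d\|t\|$. So $K_l$ is bounded and convex, with $|K_l|\le Cl^d$.

LEMMA A.1. *If $t\pm a\in K_l$ and $L\ge1$, then*

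$$\|m(t)\|\le Cl,\qquad\|\Delta_am(t)\|\le C(l+L)\,\Delta_aW(t)+e^{-L}.$$

PROOF. Fix a unit vector $\theta$, and let $\pi(t,s)$ be the density of $(u,\theta'\mathbf r)$. It is log-concave on $R^{d+1}$, with mean 0 and identity covariance. For $t\in K_l$, the conditional density $q_t(s)=\pi(t,s)/f(t)$ is therefore at most $Ce^{l-c|s|}$. Hence there is an $A\le C(l+L)$ with

$$\int_{|s|>A}|s|\,q_t(s)\,ds\le e^{-L}. \tag{A.1.1}$$

Taking $L=1$ gives $|\theta'm(t)|\le Cl$, which is the first claim.

For the second claim we use the quantile coupling from the standard proof of the Prékopa–Leindler inequality, which goes back to Henstock and Macbeath (1953). Let $Q_\pm$ be the quantile functions of $q_{t\pm a}$. They are continuously differentiable on $(0,1)$, with derivatives $1/q_{t\pm a}(Q_\pm)$. Let $q$ be the density whose quantile function is $Q=(Q_++Q_-)/2$. Its mean is

$$\bar m=\tfrac12\theta'\{m(t+a)+m(t-a)\},\qquad|\bar m|\le Cl.$$

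Write $\Delta=\Delta_aW(t)\ge0$. Since $q(Q)$ is the harmonic mean of $q_{t+a}(Q_+)$ and $q_{t-a}(Q_-)$, log-concavity of $\pi$ gives

$$q(Q)\le\{q_{t+a}(Q_+)\,q_{t-a}(Q_-)\}^{1/2}\le\frac{\pi(t,Q)}{\{f(t+a)f(t-a)\}^{1/2}}=e^{\Delta}q_t(Q).$$

Thus $\nu=q_t-e^{-\Delta}q$ satisfies $0\le\nu\le q_t$, and $\int\nu=1-e^{-\Delta}\le\Delta$. By (A.1.1),

$$|\theta'm(t)-\bar m|=\Big|\int(s-\bar m)\,\nu(s)\,ds\Big|\le(A+|\bar m|)\Delta+e^{-L}.$$

Take the supremum over $\theta$. □

### A.2. Estimates for a bounded convex function.

Let $K\subset R^d$ be a nonempty bounded open convex set, and let $w:K\to[0,1]$ be convex. For $t\in K$ and $0<\tau\le1$, put

$$M(t)=(K-t)\cap(t-K),\qquad v(t)=\frac{|M(t)|}{|K|},\qquad F_\tau(t)=\frac1{|M(t)|}\int_{M(t)}\Delta_{\tau a}w(t)\,da.$$

The sets $t+M(t)$ are the regions of Macbeath (1952). For $0<s\le1$, define the shell

$$S_s=\{t\in K:s/2<v(t)\le s\}.$$

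The statements in this section are affine invariant, so in their proofs we take $|K|=1$.

LEMMA A.2. *For all $s>0$,*

$$|\{t\in K:v(t)\le s\}|\le Cs^{2/(d+1)}|K|. \tag{A.2.1}$$

*For $s,\tau\in(0,1]$, we have $0\le F_\tau\le\tau$ and*

$$\int_{S_s}F_\tau\le C\tau^2s^{2/(d+1)}|K|. \tag{A.2.2}$$

PROOF. Estimate (A.2.1) is classical [see Bárány and Larman (1988)]. We include a short proof.

We have $v(t)=(1_K*1_K)(2t)$, which vanishes off $K$ and has integral $2^{-d}$. Let $v^*$ be the same function for the centered ball $K^*$ of volume 1. Riesz's rearrangement inequality [Lieb and Loss (2001), Theorem 3.7] says that $\int_{A_1}1_{A_2}*1_{A_3}$ does not decrease when each $A_i$ is replaced by a centered ball of equal volume. Taking $A_1=2\{v>s\}$ and $A_2=A_3=K$ gives $\int(v-s)_+\le\int(v^*-s)_+$. Since $v$ and $v^*$ have equal integrals,

$$\int_K(s-v)_+\le\int_{K^*}(s-v^*)_+\le Cs^{1+2/(d+1)}.$$

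The last step holds because $v^*(t)\ge c\operatorname{dist}(t,\partial K^*)^{(d+1)/2}$ on $K^*$. Replacing $s$ by $2s$ and applying Markov's inequality yields (A.2.1).

For $a\in M(t)$, the function $\tau\mapsto\Delta_{\tau a}w(t)$ is nonnegative and convex. It vanishes at 0 and is at most 1 at 1. Hence $0\le F_\tau\le\tau$. Together with (A.2.1), this proves (A.2.2) for $\tau>1/8$. Assume from now on that $\tau\le1/8$.

We first obtain a local estimate. Fix $t_0\in K$, write $M=M(t_0)$ and let $a\in\frac43M$. For $t\in t_0+\frac12M$, the function $\varphi(\sigma)=w(t+\sigma a)$ is convex on $[-\frac38,\frac38]$ with values in $[0,1]$. It is therefore 8-Lipschitz on $[-\frac14,\frac14]$, and

$$\int_0^{1/8}\Delta_\tau\varphi(\sigma)\,d\sigma=\frac12\Big(\int_{1/8}^{1/8+\tau}-\int_0^\tau\Big)\{\varphi(\sigma)-\varphi(\sigma-\tau)\}\,d\sigma\le8\tau^2.$$

For $0\le\sigma\le\frac18$ we have $\frac13M\subset\frac12M+\sigma a$. Averaging over $\sigma$ gives

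$$\int_{t_0+M/3}\Delta_{\tau a}w(t)\,dt\le8\int_{t_0+M/2}\int_0^{1/8}\Delta_{\tau a}w(t+\sigma a)\,d\sigma\,dt\le64\tau^2|M|. \tag{A.2.3}$$

Next let $t\in S_s$ and $t_0\in t+\frac14M(t)$. Since $t_0\pm\frac34M(t)\subset K$, we have $\frac34M(t)\subset M(t_0)$. This gives $t\in t_0+\frac13M(t_0)$, and in the same way $\frac23M(t_0)\subset M(t)$. In particular, $v(t_0)\le(3/2)^ds$.

In the definition of $F_\tau(t)$, enlarge the range of $a$ to $\frac43M(t_0)$, and average over $t_0\in t+\frac14M(t)$. Fubini's theorem gives

$$\int_{S_s}F_\tau\le\frac C{s^2}\int_{\{t_0\in K:\,v(t_0)\le(3/2)^ds\}}\int_{\frac43M(t_0)}\int_{t_0+\frac13M(t_0)}\Delta_{\tau a}w(t)\,dt\,da\,dt_0.$$

By (A.2.3), the two inner integrals together are at most $C\tau^2s^2$. Now (A.2.1) gives (A.2.2). □

For $R>0$, define

$$n_d(R)=\begin{cases}R^{1/5}\log^{2/5}(e+R),&d=1,\\ R^{1/3}\log^{5/3}(e+R),&d=2,\\ R^{(d-1)/(d+1)},&d\ge3.\end{cases}$$

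LEMMA A.3. *Suppose $\Psi:K\to[0,R]$ is measurable and, for all $t\in K$, $0<\tau\le1$ and $L\ge1$,*

$$\Psi(t)\le\frac1{\tau^dv(t)}+R\{L^2F_\tau(t)^2+e^{-2L}\}. \tag{A.2.4}$$

*Then $\int_K\Psi\le Cn_d(R)|K|$.*

PROOF. If $R\le1$, use $\Psi\le R\le n_d(R)$. Let $R>1$. By (A.2.1), the set $\{v\le1/R\}$ contributes at most $CR^{(d-1)/(d+1)}\le Cn_d(R)$. The rest of $K$ is covered by the shells $S_s$ with $s\in\{1,\frac12,\frac14,\dots\}$ and $s>1/R$.

Fix such a shell. Put $L=\log(eRs)$ and $P=RsL^2\ge1$. Since $Rse^{-2L}\le1$, inequality (A.2.4) gives

$$s\Psi(t)\le3\tau^{-d}+PF_\tau(t)^2,\qquad t\in S_s.$$

We choose the scale adaptively, in the manner of Birman and Solomjak (1967). Call $\tau\in\{1,\frac12,\frac14,\dots\}$ *bad* at $t$ if $PF_\tau(t)^2>\tau^{-d}$. Because $F_\tau\le\tau$, a bad scale satisfies $\tau>P^{-1/(d+2)}$. Let $\tau(t)$ be the largest scale that is not bad. Then $s\Psi(t)\le4\tau(t)^{-d}$, and either $\tau(t)=1$ or $2\tau(t)$ is bad. Hence

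$$s\Psi(t)\le4+C\sum_\tau\tau^{-d}\,1\{\tau\text{ is bad at }t\}.$$

By Lemma A.2 and Markov's inequality, the part of $S_s$ where $\tau$ is bad has volume at most

$$Cs^{2/(d+1)}\min\{1,\;P^{1/2}\tau^{2+d/2}\}.$$

Therefore

$$\int_{S_s}\Psi\le Cs^{-(d-1)/(d+1)}\Big[1+\sum_{\tau>P^{-1/(d+2)}}\min\{\tau^{-d},\,P^{1/2}\tau^{2-d/2}\}\Big]. \tag{A.2.5}$$

For $d\le3$, split the sum at $\tau=P^{-1/(d+4)}$. Both parts are geometric series, so the bracket is at most $CP^{d/(d+4)}$. For $d\ge4$, the sum has at most $C\log(eP)$ terms, each at most $P^{(d-1)/(d+2)}$.

It remains to sum (A.2.5) over the shells.

- For $d=1$, the shell $S_s$ contributes at most $C(Rs)^{1/5}\log^{2/5}(eR)$. The sum is at most $Cn_1(R)$.
- For $d=2$, each shell contributes at most $CR^{1/3}\log^{2/3}(eR)$, and there are at most $C\log(eR)$ shells. The sum is at most $Cn_2(R)$.
- For $d\ge3$, note that $3/7<1/2$ and $(d-1)/(d+2)<(d-1)/(d+1)$. So the bracket is at most $C(Rs)^{(d-1)/(d+1)-\eta}$ for some $\eta=\eta(d)>0$. The sum is at most $Cn_d(R)\sum_s(Rs)^{-\eta}\le Cn_d(R)$. □

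### A.3. Proof of Theorem 3.1.

We prove that, for $\varepsilon>0$,

$$\lambda_N\ge\varepsilon\quad\text{implies}\quad N\le Cn_d(1/\varepsilon). \tag{A.3.1}$$

We use a dimension-counting device from spectral geometry [see P. Li (1980)]. Regard $z_j=\lambda_j^{-1/2}\gamma_j'm$ as a function on $\{f>0\}$, and put $D=\sum_{j\le N}z_j^2$. Then $\int Df=N$.

Fix $l$ with $|K_l|>0$. We apply Section A.2 with $K$ the interior of $K_l$ and $w=W/l$. Let $t\in K$ satisfy $W(t)\ge l-1$ and $D(t)>0$. Then $f(t)\le Ce^{-l}$, and $f(t)\le ef(t')$ for every $t'\in K$. Consider the function

$$z=D(t)^{-1/2}\sum_{j\le N}z_j(t)\,z_j.$$

It satisfies $\int z^2f=1$ and $z(t)^2=D(t)$. It also has the form $z=\theta'm$ with $\|\theta\|^2\le1/\varepsilon$. The first part of Lemma A.1 gives

$$f(t)D(t)\le Cl^2e^{-l}/\varepsilon. \tag{A.3.2}$$

Since $M(t)$ is symmetric,

$$z(t)=\frac1{|M(t)|}\int_{M(t)}z(t+\tau a)\,da-\frac1{|M(t)|}\int_{M(t)}\Delta_{\tau a}z(t)\,da.$$

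By the Cauchy–Schwarz inequality, the square of the first term is at most

$$\frac1{\tau^d|M(t)|}\int_Kz^2\le\frac e{f(t)\,\tau^d|M(t)|}.$$

By Lemma A.1 and $l+L\le2lL$, the second term is at most $\varepsilon^{-1/2}\{Cl^2LF_\tau(t)+e^{-L}\}$ in absolute value. Thus

$$f(t)D(t)\le\frac C{\tau^d|M(t)|}+\frac{Cl^4e^{-l}}\varepsilon\{L^2F_\tau(t)^2+e^{-2L}\}. \tag{A.3.3}$$

Recall that $|K|\le Cl^d$. By (A.3.2) and (A.3.3), for a sufficiently small $c$ the function $\Psi=c|K|fD\,1\{W\ge l-1\}$ satisfies the hypotheses of Lemma A.3 with $R=l^{d+4}e^{-l}/\varepsilon$. Boundaries of convex sets have volume zero, so

$$N=\sum_{l\ge1}\int_{\{l-1\le W<l\}}Df\le C\sum_{l\ge1}n_d(l^{d+4}e^{-l}/\varepsilon)\le Cn_d(1/\varepsilon).$$

This proves (A.3.1).

Now suppose $\lambda_N>0$ and take $\varepsilon=\lambda_N$. For $d\ge3$, (A.3.1) is (3.1). For $d=1$ it gives $\lambda_N\le CN^{-5}\log^2(e+1/\lambda_N)$. Either $\lambda_N\le N^{-5}$, or $\log(e+1/\lambda_N)\le C\log(eN)$, and (3.1) follows in both cases. For $d=2$, argue in the same way from $\lambda_N\le CN^{-3}\log^5(e+1/\lambda_N)$.

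Finally, $\lambda_j\le\kappa_B$ and Lemma 2.1 give the first inequality in (3.2). To obtain the second with the same constant, take $C_d\ge1$. Then $\min\{\kappa_B,C_d\omega_d(j)\}$ is nonincreasing in $j$, because $\kappa_B\le1=\omega_d(1)$ and $\omega_d$ is unimodal. Bessel's inequality finishes the proof. □

### A.4. Proof of Theorem 4.1.

By Lemma 2.1(b), it suffices to bound $\lambda_{k+1}$ from below. Each design has the form $\mathbf x=(u,Y)$, with $Y\in R^N$ and $E\operatorname{var}(\theta'Y|u)\le2\|\theta\|^2$.

Let $V(\theta)$ be the mean squared distance from $E(\theta'Y|u)$ to the affine functions of $u$. The residual of $\theta'Y$ after linear regression on $u$ has variance $V(\theta)+E\operatorname{var}(\theta'Y|u)$. By the Courant–Fischer formula,

$$V(\theta)\ge\varepsilon\|\theta\|^2\text{ on a subspace of dimension }n\quad\text{implies}\quad\lambda_n\ge\frac\varepsilon{2+\varepsilon}. \tag{A.4.1}$$

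*One index.* Take Example 4.1 with $N=k+1$. The density of $u$ is proportional to $\prod_i(1-e^{-b_i(t)})$. This product lies between $1-e^{-7/4}$ and 1, so the density is at least $1/2$ on $(0,1)$. Given $u=t$, the $Y_i$ are independent, with second moments at most 2 and means

$$m_i(t)=\mu(b_i(t)),\qquad\mu(b)=1-\frac b{e^b-1}.$$

Using dots for derivatives, we have

$$\dot\mu(b)=\frac{(b-1)e^b+1}{(e^b-1)^2},\qquad\frac{\ddot\mu(b)}{\dot\mu(b)}=\frac{be^b}{(b-1)e^b+1}-\frac{2e^b}{e^b-1}.$$

For $b\ge7/4$, the last two fractions lie in $[1,\frac73]$ and $[2,\frac52]$, respectively. Hence $|\ddot\mu|\le2\dot\mu$ there. Put $A=\dot\mu(L)$. Then

$$A\ge(L-1)e^{-L}=\frac{\log(eN)}{e^2N},\qquad|\ddot\mu|\le2e^{1/2}A\le4A\quad\text{on }[L-\tfrac14,L].$$

The distributional second derivative of $m_i$ is therefore a point mass $-A/4$ at $t_i$ plus a function bounded by $A/4$.

Fix a smooth $\psi$ supported in $[-\frac14,\frac14]$, with $0\le\psi\le1$ and $\psi(0)=1$. Put $\psi_j(t)=\psi(N(t-t_j))$. Integration by parts gives

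$$\int_0^1m_i\ddot\psi_j=-\frac A4\,1\{i=j\}+e_{ij},\qquad|e_{ij}|\le\frac A{8N}.$$

The matrix $(e_{ij})$ has operator norm at most $A/8$. Hence

$$\sum_j\Big(\int_0^1\sum_i\theta_im_i\,\ddot\psi_j\Big)^2\ge\frac{A^2}{64}\|\theta\|^2.$$

The functions $\ddot\psi_j$ have disjoint supports, are orthogonal to affine functions in $L^2(0,1)$, and have squared norm $CN^3$. Bessel's inequality gives

$$V(\theta)\ge cN^{-3}A^2\|\theta\|^2\ge cN^{-5}\log^2(eN)\,\|\theta\|^2$$

for all $\theta\in R^N$. Apply (A.4.1) with $n=N$.

*A construction for several indices.* Let $W$ be convex on the open unit ball of $R^d$. Let $\varphi_1,\dots,\varphi_N$ be bounded functions with disjoint supports, such that $W+\sum_i\sigma_i\varphi_i$ is convex for all signs $\sigma_i=\pm1$. Then

$$W(t)+\sum_i|y_i-\varphi_i(t)|=\max_\sigma\Big\{W(t)+\sum_i\sigma_i(\varphi_i(t)-y_i)\Big\}$$

is convex. Take this function, up to an additive constant, as the negative log density of $(u,Y)$. Then $u$ has density proportional to $e^{-W}$, and the $Y_i-\varphi_i(u)$ are independent Laplace variables of variance 2, independent of $u$.

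On a subspace of codimension at most $d+1$, the function $\sum_i\theta_i\varphi_i(u)$ is orthogonal to the affine functions. There $V(\theta)=\sum_i\theta_i^2E\varphi_i(u)^2$. So (A.4.1) yields

$$\lambda_{N-d-1}\ge\frac\varepsilon{2+\varepsilon},\qquad\varepsilon=\min_iE\varphi_i(u)^2. \tag{A.4.2}$$

*Three or more indices.* Let $N=k+d+2$. The unit ball contains $N$ disjoint caps $\{t:e_i't\ge1-\delta\}$, where the $e_i$ are unit vectors and $\delta=cN^{-2/(d-1)}$. Put

$$\varphi_i(t)=\delta^{-1}(e_i't-1+\delta)_+,\qquad W=\sum_i\varphi_i.$$

The convexity requirement holds because each $\varphi_i$ is convex. Since $0\le W\le1$,

$$E\varphi_i(u)^2\ge c\delta^{(d+1)/2}\ge cN^{-(d+1)/(d-1)}.$$

Apply (A.4.2).

*Two indices.* Let $J$ be the least positive integer with $N=J4^J\ge k+4$, so that $N\le8(k+4)$. Take $W(t)=-J^{-1}\log(1-\|t\|^2)$. Its Hessian satisfies

$$a'\nabla^2W(t)\,a=\frac2J\Big\{\frac{\|a\|^2}{1-\|t\|^2}+\frac{2(t'a)^2}{(1-\|t\|^2)^2}\Big\}.$$

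For $1\le i\le J$ and $\delta=16^{-i}$, consider the rectangle $[1-3\delta,1-2\delta]\times[0,\frac12\delta^{1/2}]$. On it, $3\delta\le1-\|t\|^2\le6\delta$ and $(t'a)^2\ge\frac12t_1^2a_1^2-\frac14\delta a_2^2$. Hence

$$a'\nabla^2W(t)\,a\ge\frac cJ\Big(\frac{a_1^2}{\delta^2}+\frac{a_2^2}\delta\Big). \tag{A.4.3}$$

The rectangle subtends an angle of at most $\delta^{1/2}$ at the origin, so it has $4^i$ disjoint rotated copies. Copies for different $i$ lie in disjoint annuli. The density of $u$ is at least $c$ on all of them, since $\delta^{1/J}\ge1/16$.

Divide each copy into an $n\times n$ grid, with $n=2^{J-i}$. There are $J4^J=N$ cells in all. On each cell place a rescaled copy of one fixed smooth bump, with height $c/(Jn^2)$. For small $c$, (A.4.3) ensures the convexity requirement. Each bump $\varphi$ satisfies

$$E\varphi(u)^2\ge cJ^{-2}n^{-6}\delta^{3/2}=cJ^{-2}64^{-J}=cJN^{-3}.$$

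Since $J\ge c\log N$ and $N-3\ge k+1$, (A.4.2) completes the proof. □

### A.5. Proof of Theorem 5.1.

Center all variables, and assume $\kappa_{ls}<1$, since otherwise (5.2) is trivial. Write $\beta_{ls}'\mathbf x=R\xi$, with $\operatorname{var}\xi=1$ and $R>0$. This is possible because $Eg(u)u\ge\alpha$. By (5.1), $R^2\le\operatorname{var}g(u)\le\Gamma^2\alpha^2$.

If $u$ is proportional to $\xi$, then $OL=0$. Otherwise write $u=\rho\xi+\tau\eta$, where $\tau=(1-\rho^2)^{1/2}>0$ and $\eta$ is a linear function of $\mathbf x$ with variance 1, uncorrelated with $\xi$. The residual $H=g(u)-R\xi$ is uncorrelated with $\mathbf x$. Thus $Eg(u)u=R\rho$, and

$$\operatorname{var}h-\operatorname{var}H=R^2\tau^2. \tag{A.5.1}$$

Put $\kappa=\operatorname{var}E(\eta|\xi)\le\kappa_{ls}$ and $A=E\operatorname{cov}(H,\eta|\xi)$. For fixed $\xi$, the residual $H$ is a function of $\eta$ with slopes at least $\alpha\tau$. Therefore

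$$A\ge\alpha\tau\,E\operatorname{var}(\eta|\xi)=\alpha\tau(1-\kappa)>0.$$

Since $EH\eta=0$, we also have $E\{E(H|\xi)E(\eta|\xi)\}=-A$. Applying the Cauchy–Schwarz inequality to the two expressions for $A$ gives

$$A^2\le(1-\kappa)\,E\operatorname{var}(H|\xi),\qquad A^2\le\kappa\operatorname{var}E(H|\xi).$$

So $\kappa>0$, and

$$\operatorname{var}H\ge\frac{A^2}{\kappa(1-\kappa)}\ge\alpha^2\tau^2\,\frac{1-\kappa}\kappa.$$

With (A.5.1), this yields $OL/(1-OL)\le\Gamma^2\kappa/(1-\kappa)$, which implies (5.2).

For sharpness, fix $\kappa\in(0,1)$ and $1<R<\Gamma$. Let $\xi$ be a standardized variable that is uniform on three points. Let $q(\xi)$ be a standardized function uncorrelated with $\xi$, and let $e$ be an independent symmetric random sign. Put

$$\eta=\kappa^{1/2}q(\xi)+(1-\kappa)^{1/2}e,\qquad\mathbf x=(\xi,\eta)',$$

$$G=R\xi+\tau\{(1-\kappa)^{1/2}e-(1-\kappa)\kappa^{-1/2}q(\xi)\}.$$

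For small $\tau>0$, the index $\xi+\tau\eta$ takes six distinct values, and $G$ is a function of it. The slopes between consecutive values equal 1 or $R+O(\tau)$. Piecewise linear extension, followed by standardizing the index, therefore gives a link satisfying (5.1).

Since $EG\xi=R$ and $EG\eta=0$, we have $\beta_{ls}=(R,0)'$ and $\kappa_{ls}=\kappa$. Direct calculation gives

$$\operatorname{var}H=\tau^2\,\frac{1-\kappa}\kappa,\qquad\operatorname{var}h-\operatorname{var}H=\frac{R^2\tau^2}{1+\tau^2}.$$

Let $\tau\to0$ and then $R\to\Gamma$. The value of $OL$ tends to the right side of (5.2). □
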